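# The Largest Parameter of a Convergent Generalized Extrapolation, with Application to H-Matrices

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The generalized Jacobi (GJ) method relaxes each equation of $Ax=b$ with its own real parameter. The usual sufficient conditions for convergence keep all the parameters below 2. We ask how large a parameter can be in a convergent method. Over the nonsingular H-matrices of order $n$ whose Jacobi matrix $J$ satisfies $\rho(|J|)\le\sigma$, where $0<\sigma\le1$, the answer is $n^{(2/\pi)\arctan\sigma}$, up to factors depending only on $\sigma$. Thus it is of order $\sqrt n$ over all nonsingular H-matrices, and it is unbounded for every $\sigma>0$. The upper bound rests on an integral representation of spectral sums, which also gives a sharp trace inequality. The lower bound is attained by real, strictly diagonally dominant matrices. For complex iteration matrices $T$ with arbitrary diagonal and $\rho(|T|)\le\sigma<1$, the exponent of growth is $(2/\pi)\arcsin\sigma$.

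## 1. INTRODUCTION

In [1] Wang extended the extrapolation principle of Hadjidimos and Yeyios [2] to iteration matrices
$$T_\Omega=I-\Omega+\Omega T,\qquad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_n).$$
When $T$ is the Jacobi matrix of $A$, this is the GJ method for $A$. For $\rho(|T|)<1$ he determined the set $S_T$ of positive parameters for which the majorant $|I-\Omega|+\Omega|T|$ is convergent. This set lies in the cube $(0,2)^n$.

For a Jacobi matrix and a scalar parameter, the condition $\omega<2$ is necessary, because $\operatorname{tr}T_\Omega=n(1-\omega)$. For a diagonal parameter the trace controls only the mean of the $\omega_i$. We therefore ask: *how far outside the cube can the true convergence domain reach?*

Let $K_n(\sigma)$ be the supremum of $\max_i|\omega_i|$ over all convergent GJ methods with real parameters, for nonsingular H-matrices of order $n$ with $\rho(|J|)\le\sigma$. We prove that, for $0<\sigma\le1$,
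$$c(\sigma)\,n^{(2/\pi)\arctan\sigma}\le K_n(\sigma)\le C(\sigma)\,n^{(2/\pi)\arctan\sigma},\qquad c(\sigma)>0. \tag{1.1}$$

We have not found this question in the literature on iterative methods. The closest results concern nonnegative matrices. Drnovšek's bound [3] for the spread of a nonnegative matrix with a zero diagonal entry implies $\max_i\omega_i=O(\sqrt n)$ for M-matrices. In solving the Huijsmans–de Pagter problem, Gregosiewicz [4] constructed finite Markov generators whose spectra shrink to zero while their norms do not. This implies that $K_n(1)$ is unbounded. As far as we know, neither the order of growth nor its dependence on $\sigma$ has been determined before.

Section 2 gives the upper bounds. Its main tool, Theorem 2.1, is an analogue, for a non-Hermitian contraction, of Stahl's theorem [5] and of Heinävaara's tracial joint spectral measures [6]. Section 3 constructs convergent methods with large parameters. As in [4], eigenvalues are moved by adding unknowns and choosing how they feed back. Here the added unknowns are placed by means of an entire function, which keeps their number at the optimal order. Section 4 states the results for the GJ method. Two auxiliary proofs are in the Appendix.

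NOTATION. We write $|T|=(|t_{ij}|)$, $\|T\|$ for the maximal absolute row sum, $\|T\|_2$ for the spectral norm, and $x_+=\max(x,0)$. By $\operatorname{tr}g(Y)$ we mean the sum of $g$ over the eigenvalues of $Y$, and by $\operatorname{tr}_+Y$ the sum of the eigenvalues with positive real part. Powers are principal values. The symbol $\succeq$ denotes the order of Hermitian matrices, while other matrix inequalities are entrywise. The diagonal matrix $\Omega$ is always real, and $\omega_{(k)}$ is its $k$th largest diagonal entry. For $0<\sigma\le1$, $\mathcal J_n(\sigma)$ is the set of complex $n\times n$ matrices $T$ with zero diagonal, $\rho(|T|)\le\sigma$, and $\rho(|T|)<1$.

We use the following standard scaling.

BASIC LEMMA. *For every complex square matrix $T$ there is a matrix $\tilde T$ with the same diagonal such that $\|\tilde T\|_2\le\rho(|T|)$, and such that $\Omega(I-\tilde T)$ and $\Omega(I-T)$ have the same eigenvalues for every diagonal $\Omega$.*

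## 2. NECESSARY CONDITIONS FOR GENERALIZED EXTRAPOLATION

If $\rho(T_\Omega)<1$, the eigenvalues $\lambda_1,\dots,\lambda_n$ of $\Omega(I-T)$ lie in the disk $|\lambda-1|<1$. So we have to bound the $\omega_i$ in terms of the $\lambda_j$.

Recall the inertia theorem [7]: if $G$ is Hermitian and $GY+Y^*G$ is positive definite, then neither $G$ nor $Y$ has an eigenvalue on the imaginary axis, and they have equally many eigenvalues in the right half-plane.

LEMMA 2.1. *Suppose that $\|S\|_2<1$ and that $\Lambda$ is real, diagonal and nonsingular. Then $Y=(I-S)^{-1}\Lambda$ has no eigenvalue on the imaginary axis and has as many in the right half-plane as $\Lambda$. Moreover,*
$$\operatorname{Re}\operatorname{tr}_+Y\ge\tfrac12\operatorname{tr}_+\Lambda .$$

*Proof.* For $C=(I-S)^{-1}$ we have $C+C^*-I=C^*(I-S^*S)C\succeq0$. Hence $\Lambda Y+Y^*\Lambda\succeq\Lambda^2$, and the inertia theorem gives the first assertion.

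Let the columns of $X$ be a basis of the invariant subspace of $Y$ belonging to the right half-plane, which we may assume nontrivial. Write $YX=XR$ and $G=X^*\Lambda X$. Then
$$GR+R^*G\succeq X^*\Lambda^2X,$$
so $G$ is positive definite by the inertia theorem. After a change of basis $G=I$, and then $2\operatorname{Re}\operatorname{tr}R\ge\operatorname{tr}X^*\Lambda^2X$.

Let $\Lambda_+$ be the principal submatrix containing the positive entries of $\Lambda$, and let $X_+$ consist of the corresponding rows of $X$. The matrix $Z=\Lambda_+^{1/2}X_+$ is square, and $Z^*Z\succeq G=I$. Therefore $ZZ^*\succeq I$, and
$$\operatorname{tr}X^*\Lambda^2X\ge\operatorname{tr}\Lambda_+ZZ^*\ge\operatorname{tr}\Lambda_+ .\qquad\blacksquare$$

LEMMA 2.2. *If $\rho(|T|)<1$ and $\rho(T_\Omega)<1$, then all $\omega_i$ are positive.*

*Proof.* By the Basic Lemma we may assume $\|T\|_2<1$. The matrix $\Omega(I-T)$ is nonsingular, and its inverse $(I-T)^{-1}\Omega^{-1}$ has all its eigenvalues in the right half-plane. Apply Lemma 2.1. ∎

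THEOREM 2.1. *Suppose that $0<r<1$, $\rho(|T|)\le r$, and all $\omega_i>0$. Put $w_i=1/\omega_i$. Then there are positive measures $\mu_x$ $(x>0)$ on the circle $|t|=r$ such that*
$$\int d\mu_x=\sum_i(x-w_i)_+,\qquad \int t\,d\mu_x=\sum_it_{ii}(x-w_i)_+, \tag{2.1}$$
*and with the following property. Let $h$ be analytic in the right half-plane, with $|h(\lambda)|\le C|\lambda|^q$ for some $q>0$, and let*
$$G(\lambda)=\int_0^1h(s\lambda)\,\frac{1-s}{s}\,ds. \tag{2.2}$$
*Then*
$$\operatorname{tr}G\big(\Omega(I-T)\big)=\int_0^\infty\!\!\int h\Big(\frac{1-t}{x}\Big)\,d\mu_x(t)\,\frac{dx}{x^2}. \tag{2.3}$$

*Proof.* By the Basic Lemma we may assume $\|T\|_2\le r$. Let $\Lambda=\operatorname{diag}(y_1,\dots,y_n)$, and let $g$ be analytic near the $y_i$. The eigenvalues of $(I-\zeta T)^{-1}\Lambda$ are the zeros of
$$\det(zI-\Lambda)\,\det\big(I-\zeta z(zI-\Lambda)^{-1}T\big).$$
Apply the argument principle on small circles about the $y_i$, integrate by parts, and expand the logarithm of the second determinant. For small $\zeta$ this gives
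$$\operatorname{tr}g\big((I-\zeta T)^{-1}\Lambda\big)=\sum_ig(y_i)+\sum_{k\ge1}\frac{\zeta^k}{k}\sum_{i_1,\dots,i_k}t_{i_1i_2}\cdots t_{i_ki_1}\,(z^kg')[y_{i_1},\dots,y_{i_k}], \tag{2.4}$$
where the brackets denote divided differences.

For $f\in C^{k-1}$, the Hermite–Genocchi formula states that
$$f[y_1,\dots,y_k]=\frac1{(k-1)!}\int f^{(k-1)}\Big(\sum_js_jy_j\Big)\,ds,$$
where $ds$ is the uniform probability measure on the simplex $s_j\ge0$, $\sum s_j=1$. Accordingly, define
$$L_0(f)=\sum_if(w_i),\qquad L_k(f)=\sum_{i_1,\dots,i_k}t_{i_1i_2}\cdots t_{i_ki_1}\int f\Big(\sum_js_jw_{i_j}\Big)\,ds .$$
We use (2.4) twice.

First let $x$ differ from all $w_i$. Take $\Lambda=xI-\Omega^{-1}$, with $g(z)=z$ in the right half-plane and $g(z)=0$ in the left. Near the nodes, $z^kg'$ agrees on the real line with the $C^{k-1}$ function $z_+^k$. Hence
$$\Phi_x(\zeta):=\operatorname{tr}_+\big((I-\zeta T)^{-1}(xI-\Omega^{-1})\big)=\sum_{k\ge0}\zeta^kL_k\big((x-\cdot)_+\big).$$
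By Lemma 2.1, $\Phi_x$ is analytic in $|\zeta|<1/r$, and $2\Phi_x-\Phi_x(0)$ has nonnegative real part there. Herglotz's theorem gives a positive measure $\mu_x$ on $|t|=r$ with $\Phi_x(\zeta)=\int(1-\zeta t)^{-1}d\mu_x(t)$. Thus
$$\int t^k\,d\mu_x=L_k\big((x-\cdot)_+\big),\qquad k\ge0. \tag{2.5}$$
These moments are continuous in $x$, so $\mu_x$ extends to a weakly continuous family for all $x>0$. The cases $k=0,1$ are (2.1).

Next take $\Lambda=\Omega^{-1}$ and $g(z)=G(1/z)$. With $g_0=g$ and $g_k=(z^kg')^{(k-1)}/k!$, formula (2.4) becomes
$$\operatorname{tr}G\big(\Omega(I-\zeta T)\big)=\sum_{k\ge0}\zeta^kL_k(g_k). \tag{2.6}$$
The case $n=1$ of this identity, and the substitution $s=w/x$ in (2.2), give
$$\sum_kg_k(w)\tau^k=G\Big(\frac{1-\tau}{w}\Big)=\int_0^\infty(x-w)_+\,h\Big(\frac{1-\tau}{x}\Big)\frac{dx}{x^2}.$$
Write $x^{-2}h((1-\tau)/x)=\sum_kh_k(x)\tau^k$. Then $g_k(w)=\int_0^\infty(x-w)_+h_k(x)\,dx$, and by (2.5),
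$$L_k(g_k)=\int_0^\infty\!\!\int h_k(x)\,t^k\,d\mu_x(t)\,dx .$$
This is the $k$th Taylor coefficient of
$$\int_0^\infty\!\!\int h\Big(\frac{1-\zeta t}{x}\Big)\,d\mu_x(t)\,\frac{dx}{x^2}.$$
The last integral converges absolutely and locally uniformly in $|\zeta|<1/r$, because $\mu_x$ has mass at most $nx$ and vanishes for $x\le\min w_i$. The left side of (2.6) is analytic in the same disk, by Lemma 2.1. The two functions therefore coincide, and $\zeta=1$ gives (2.3). ∎

Taking $h(\lambda)=q(q+1)\lambda^q$ and $\mu=q(q+1)\int_0^\infty x^{-q-2}\mu_x\,dx$, we obtain

COROLLARY 2.1.1. *Under the hypotheses of Theorem 2.1, for every $q>0$ there is a positive measure $\mu$ on $|t|=r$ such that*
$$\operatorname{tr}[\Omega(I-T)]^q=\int(1-t)^q\,d\mu,\qquad \int d\mu=\sum_i\omega_i^q,\qquad \int t\,d\mu=\sum_it_{ii}\omega_i^q .$$

REMARK. The transform (2.2) is that of [6]. Herglotz's theorem has been applied in a similar way to pencils of self-adjoint pairs in [8] and [9]. What we need here is that $T$ may be nonnormal, and that a zero diagonal makes the mean of each $\mu_x$ vanish.

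For the rest of this section let
$$0<\sigma\le1,\qquad \varphi=\arctan\sigma,\qquad p=\frac{\pi}{2\varphi}\ge2 .$$
The next inequality is in the spirit of Pichorides [10], whose work also involves the constant $\tan(\pi/2p)$.

LEMMA 2.3. *For $2\le q\le p$ there are $b\in\mathbb R$ and $c_1>0$ such that*
$$\operatorname{Re}(1-t)^q\ge\operatorname{Re}(1+i\sigma)^q-b\operatorname{Re}t+c_1(\operatorname{Re}t)^2\qquad\text{for }|t|=\sigma .$$

*Proof.* Write $1-t=ye^{i\psi}$ and $R=\sec\varphi=\sqrt{1+\sigma^2}$. Then
$$0\le y\le2,\qquad y^2-R^2=-2\operatorname{Re}t,\qquad |\psi|\le\arcsin\sigma\le2\varphi\le\pi/q .$$
Since $x\cot x$ decreases on $(0,\pi)$, the quotient $\sin q\psi/\sin\psi$ decreases on $(0,\pi/q)$. So $\cos q\psi$ is a convex function of $\cos\psi$ in this range, and
$$\cos q\psi\ge\cos q\varphi+B(\cos\psi-\cos\varphi),\qquad B=\frac{q\sin q\varphi}{\sin\varphi}>0. \tag{2.7}$$
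From $y\cos\psi=1+(y^2-R^2)/2$ we get
$$y^q(\cos\psi-\cos\varphi)=(y^2-R^2)\,k(y),\qquad k(y)=y^{q-1}\Big(\frac12-\frac1{R(y+R)}\Big).$$
The function $k$ is nonpositive up to the point $2/R-R<R$ and has a positive derivative beyond that point. Hence $(k(y)-k(R))/(y^2-R^2)$ extends to a positive continuous function on $[0,2]$. For some $c>0$, therefore,
$$y^q(\cos\psi-\cos\varphi)\ge k(R)(y^2-R^2)+c(y^2-R^2)^2 .$$
Now multiply (2.7) by $y^q$, and use $\cos q\varphi\ge0$ together with $y^q\ge R^q+\frac q2R^{q-2}(y^2-R^2)$. ∎

THEOREM 2.2. *Suppose that $T\in\mathcal J_n(\sigma)$, all $\omega_i>0$, and $2\le q\le p$. Then*
$$\operatorname{Re}\operatorname{tr}[\Omega(I-T)]^q\ge\operatorname{Re}(1+i\sigma)^q\sum_i\omega_i^q. \tag{2.8}$$
*For $\sigma<1$, equality holds when $\Omega=I$ and $T=\begin{pmatrix}0&\sigma\\-\sigma&0\end{pmatrix}$.*

*Proof.* By Lemma 2.3 and the minimum principle,
$$\operatorname{Re}(1-t)^q+b\operatorname{Re}t\ge\operatorname{Re}(1+i\sigma)^q\qquad\text{for }|t|\le\sigma .$$
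Integrate against the measure of Corollary 2.1.1, taken with $r\le\sigma$. Its mean is zero. In the stated example the eigenvalues are $1\pm i\sigma$. ∎

The constant in (2.8) vanishes at $q=p$. At this endpoint we still have a bound of weak type.

THEOREM 2.3. *There is a constant $C$, depending only on $\sigma$, with the following property. If $T\in\mathcal J_n(\sigma)$, all $\omega_i>0$, and $\lambda_j$ are the eigenvalues of $\Omega(I-T)$, then*
$$k\,\omega_{(k)}^p\le C\sum_j|\lambda_j|^p,\qquad 1\le k\le n .$$

*Proof.* By homogeneity assume $\omega_{(k)}=1$. Let
$$h(\lambda)=\lambda^p\Big(b_0+\frac1{1+\lambda}\Big),$$
where $b_0>0$ will be chosen below. With $s=1/(1+x)\in(0,1)$ we have
$$x^ph\Big(\frac{1-t}{x}\Big)=(b_0+1-s)(1-t)^p+s(1-s)\,e(t),\qquad e(t)=\frac{t(1-t)^p}{1-st}.$$
Since $(1\mp i\sigma)^p=\mp i(1+\sigma^2)^{p/2}$,
$$\operatorname{Re}e(\pm i\sigma)=\frac{\sigma(1+\sigma^2)^{p/2}}{1+s^2\sigma^2}\ge\sigma .$$
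In the unit disk $|1-t|\le2|1-st|$. As $p\ge2$, the derivative $e'$ is bounded there, uniformly in $s$. A point of the circle $|t|=\sigma$ lies within $\sqrt2\,|\operatorname{Re}t|$ of $i\sigma$ or $-i\sigma$. On this circle, therefore,
$$\operatorname{Re}e(t)\ge\sigma-C_1|\operatorname{Re}t|\ge\tfrac\sigma2-C_2(\operatorname{Re}t)^2 .$$
Take $b,c_1$ from Lemma 2.3 with $q=p$, and put $b_0=C_2/c_1$. Then
$$x^p\operatorname{Re}h\Big(\frac{1-t}{x}\Big)+(b_0+1-s)\,b\operatorname{Re}t\ge\frac\sigma2\,\frac{x}{(1+x)^2}$$
for $|t|=\sigma$, and by the minimum principle for $|t|\le\sigma$.

Apply Theorem 2.1 with $r\le\sigma$. The term in $\operatorname{Re}t$ integrates to zero for each $x$, and $|G(\lambda)|\le(b_0+1)|\lambda|^p$. Thus
$$(b_0+1)\sum_j|\lambda_j|^p\ge\frac\sigma2\sum_i\int_0^\infty\frac{(x-w_i)_+\,dx}{x^{p+1}(1+x)^2}\ge\frac{k\sigma}2\int_1^\infty\frac{(x-1)\,dx}{x^{p+1}(1+x)^2}.\qquad\blacksquare$$

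## 3. CONVERGENT EXTRAPOLATIONS WITH LARGE PARAMETERS

Parameters above 2 occur already for $n=2$.

EXAMPLE 3.1. Let
$$T=\begin{pmatrix}0&3/4\\-3/4&0\end{pmatrix},\qquad \Omega=\operatorname{diag}(12/5,\,3/5).$$
Then $\Omega(I-T)$ has trace $3$ and determinant $9/4$, so $\rho(T_\Omega)=1/2$. The best scalar parameter gives only $3/5$.

The general construction uses an entire function $\Pi$ that is close to 1 outside a sector. We start from a block diagonal matrix $M_0$ whose nonzero eigenvalues are the reciprocals of the first zeros of $\Pi$. We then add couplings that multiply $\det(I-zM_0)$ by an approximation to $\Pi(0)/\Pi(z)$. This removes the large eigenvalues but leaves a large diagonal entry.

Throughout this section let
$$0<\sigma\le1,\qquad 0<\varphi<\arcsin\sigma,\qquad p=\frac{\pi}{2\varphi}>1 .$$
Fix $\varphi_1$ with $\varphi<\varphi_1<\min(2\varphi,\arcsin\sigma)$, and then $\theta>1$ with
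$$\theta\,(\sin\varphi_1+\theta^3-1)\le\sigma. \tag{3.1}$$
In particular $\theta^3<2$. Put
$$V=\{z:\operatorname{Re}z>1/\theta,\ |\arg z|<\varphi_1\}.$$
The letters $c,C$ denote positive constants depending only on these data.

LEMMA 3.1. *For every sufficiently large $m\in2\pi\mathbb N$ there are an entire function $\Pi$, real on the real axis, and numbers $r_0=1/\theta$ and $r_k\in[\theta^{2k-1},\theta^{2k}]$ $(k\ge1)$ with the following properties.*

(i) *$\frac12\le\Pi(0)\le2$ and $|\Pi(z)|\le4\exp(m^3|z|^p)$. For $r\ge1$, at most $Cm^3r^p$ zeros of $\Pi$ have real part at most $r$.*

(ii) *Every zero $\zeta$ is simple and satisfies $\operatorname{Re}\zeta\ge1$ and $|\arg\zeta|\le\varphi-|\zeta|^{-p}/p$. If $\zeta$ is not real, then $|\Pi'(\zeta)|\ge\frac12$.*

(iii) *Each interval $(r_k,r_{k+1})$ contains at least $cmr_k$ zeros.*

(iv) *The function $F=1-1/\Pi$ satisfies $|F(z)|\le C/(m(1+|z|))$ for $z\notin V$. It satisfies $|F(z)|\le Cm^4r_k^p$ on the segment $I_k=\{z\in\overline V:\operatorname{Re}z=r_k\}$, $k\ge1$.*

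The proof is in the Appendix.

Let $N\ge1$. For $0\le k<N$, let $x_{k1},\dots,x_{kn_k}$ be the zeros of $\Pi$ in $(r_k,r_{k+1})$. Let $n_N$ be a positive integer, to be chosen below. Put
$$u_{kl}(z)=\frac{\sigma z}{x_{kl}-z}\quad(k<N),\qquad u_{Nl}(z)=\frac{2z}{r_N},$$
$$g_{kl}=u_{k1}\cdots u_{kl}\quad(0\le l\le n_k),\qquad g_k=g_{kn_k}.$$
Let $\mathcal E$ be the set of the $g_{kl}$ with $k$ even, and $\mathcal O$ the set of those with $k$ odd. Both contain the empty product 1. Let $Q(z)=\prod(1-z/\zeta)$, taken over all zeros of $\Pi$ with real part less than $r_N$. Let $Z$ be the set of nonreal zeros of $Q$.

DEFINITION 3.1. An *admissible sum* is an expression
$$f(z)=\sum_{\substack{(g,\hat g)\in\mathcal E\times\mathcal O\\(g,\hat g)\ne(1,1)}}a_{g\hat g}\,g(z)\hat g(z)+\sum_{\zeta\in Z}a_\zeta\,g_\zeta(z)\hat g_\zeta(z)\,\frac{z}{\zeta-z},$$
where the $a_{g\hat g}$ are real, $a_{\bar\zeta}=\overline{a_\zeta}$, $g_\zeta=g_{\bar\zeta}\in\mathcal E$, and $\hat g_\zeta=\hat g_{\bar\zeta}\in\mathcal O$. Its *size* is
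$$\sum|a_{g\hat g}|+\sum|a_\zeta|\,|\zeta|^p .$$

For such an $f$, the function $Q(1-f)$ is a polynomial.

LEMMA 3.2. *Given $\varepsilon>0$, one can fix $m$ and $C_1$ so that the following holds for every $N\ge1$, with $n_N=\lceil C_1r_N^p\rceil$. There is an admissible sum $f$ of size at most $\varepsilon$ such that $Q(1-f)$ has no zero in $|z|\le r_N/2$.*

*Proof.* We shall take $C_1\ge m$, so that $n_k\ge cmr_k$ for all $k\le N$. For $k<N$ let $\Gamma_k$ be the clockwise boundary of the trapezoid
$$V_k=\{z\in\overline V:r_k\le\operatorname{Re}z\le r_{k+1}\}.$$
Let $\Gamma_N$ be the counterclockwise boundary of the rectangle
$$|\operatorname{Re}z|\le r_N,\qquad |\operatorname{Im}z|\le(1+\tan\varphi_1)r_N .$$
Each $\Gamma_k$ has length at most $Cr_k$ and lies in $|\zeta|\ge r_k$. The contours $\Gamma_{k-1}$ and $\Gamma_k$ traverse $I_k$ in opposite directions, and all other parts of the contours lie outside $V$. With $d\nu=F(\zeta)\,d\zeta/(2\pi i\zeta)$, Cauchy's formula gives, for $|z|<\frac12$,
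$$\frac1{\Pi(0)}-\frac1{\Pi(z)}=F(z)-F(0)=\sum_{k=0}^N\int_{\Gamma_k}\frac{z}{\zeta-z}\,d\nu. \tag{3.2}$$

For $\zeta\in V_k$ we have $|x_{kl}-\zeta|\le(\theta^3-1+\sin\varphi_1)|\zeta|$. By (3.1), $|u_{kl}(\zeta)|\ge\theta$ on $V_k$. The same bound holds for $u_{Nl}$ on $\Gamma_N$. On these sets, therefore,
$$1/|g_k(\zeta)|\le e^{-cmr_k}. \tag{3.3}$$
On $\Gamma_k$ split the kernel as
$$\frac{z}{\zeta-z}=\Psi_k+\frac{z}{\zeta-z}\,\frac{g_k(z)}{g_k(\zeta)},\qquad \Psi_k=\frac{z}{\zeta-z}\Big(1-\frac{g_k(z)}{g_k(\zeta)}\Big). \tag{3.4}$$
Direct calculation gives
$$\frac{z}{\zeta-z}\Big(1-\frac{u_{kl}(z)}{u_{kl}(\zeta)}\Big)=b_{kl}(\zeta)\,u_{kl}(z),$$
where $b_{kl}=x_{kl}/(\sigma\zeta)$ for $k<N$ and $b_{Nl}=r_N/(2\zeta)$. By telescoping,
$$\Psi_k=\sum_{l=1}^{n_k}\frac{b_{kl}(\zeta)}{g_{k,l-1}(\zeta)}\,g_{kl}(z).$$
For $\zeta\in\Gamma_k$, the moduli of these coefficients add up to at most $(2/\sigma)\sum_{l\ge0}\theta^{-l}\le C$.

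Substitution of (3.4) in (3.2) produces four kinds of terms.

(a) The integral of $\Psi_k$ over the part of $\Gamma_k$ outside $V$ is a combination of the $g_{kl}$, $l\ge1$. By Lemma 3.1(iv), its size is at most $C/(mr_k)$.

(b) On $I_k$, $1\le k\le N$, we integrate
$$\Psi_k-\Psi_{k-1}=\frac{g_{k-1}(z)}{g_{k-1}(\zeta)}\,\Psi_k-\frac{g_k(z)}{g_k(\zeta)}\,\Psi_{k-1}.$$
Since $k-1$ and $k$ have opposite parity, the result is a combination of products $g\hat g$. By (3.3) and Lemma 3.1(iv), its size is at most $Cm^4r_k^pe^{-cmr_k}$.

(c) For $k<N$, the second term of (3.4) is integrated by residues. The real poles of $F$ in $V_k$ are cancelled by the zeros of $1/g_k$. What remains is
$$\sum_{\zeta\in Z\cap V_k}\frac{1}{\zeta\,\Pi'(\zeta)\,g_k(\zeta)}\;g_k(z)\,\frac{z}{\zeta-z}.$$
By (3.3) and Lemma 3.1(i), (ii), its size is at most $Cm^3r_k^{2p}e^{-cmr_k}$.

(d) For $k=N$, the second term gives
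$$R(z)=\int_{\Gamma_N}\frac{z}{\zeta-z}\Big(\frac z\zeta\Big)^{n_N}d\nu .$$
This function is analytic in $|z|<r_N$, and $|R(z)|\le Cm^4r_N^p2^{-n_N}$ for $|z|\le r_N/2$.

Let $f$ be $\Pi(0)$ times the sum of the terms (a)–(c). Symmetry in the real axis shows that $f$ is admissible. Since $r_k\ge\theta^{2k-1}$, its size is at most $C/m$, independently of $N$ and of $C_1\ge m$. Fix $m$ so that $C/m\le\varepsilon$.

By (3.2) and analytic continuation,
$$Q(1-f)=\Pi(0)\,\frac Q\Pi\,(1+\Pi R)\qquad\text{in }|z|<r_N .$$
Here $Q/\Pi$ is analytic and has no zeros. By Lemma 3.1(i) and (d), $|\Pi R|<1$ in $|z|\le r_N/2$ once $C_1$ is large enough in terms of $m$. ∎

THEOREM 3.1. *Let $0<\sigma\le1$. There is $c>0$, depending only on $\sigma$, such that for every $n$ and every $\delta\in(0,\sigma)$ there are a real $n\times n$ matrix $T$ with zero diagonal and positive parameters $\omega_i$ satisfying*
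$$\|T\|<\sigma,\qquad \rho(T_\Omega)<\delta,\qquad \max_i\omega_i\ge c\,\delta\,n^{(2/\pi)\arctan\sigma}.$$

*Proof.* Take $\varphi=\arctan\sigma$, and let $f$ be given by Lemma 3.2 with $\varepsilon=1/(4p)$. We first construct a real matrix $M$ with
$$\det(I-zM)=Q(z)(1-f(z)). \tag{3.5}$$

Its indices are the pairs $(k,l)$ with $0\le k\le N$ and $1\le l\le n_k$, together with two indices for each $\zeta\in Z$ in the upper half-plane. The pairs with a given $k$ form the *$k$th chain*. Define a block diagonal matrix $M_0$ and a positive diagonal matrix $\Delta=\operatorname{diag}(d_i)$ as follows.

- At $(k,l)$ with $k<N$, both $M_0$ and $\Delta$ have the entry $1/x_{kl}$.
- At $(N,l)$, $M_0$ has the entry $0$ and $\Delta$ has the entry $2/(\sigma r_N)$.
- At the two indices of $\zeta$, $M_0$ has the real $2\times2$ block of multiplication by $1/\zeta$ on $\mathbb C=\mathbb R^2$. Both entries of $\Delta$ are $d_\zeta=\operatorname{Re}(1/\zeta)$.

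Then $\det(I-zM_0)=Q(z)$. The block diagonal matrix $U(z)=\sigma z(I-zM_0)^{-1}\Delta$ has the entry $u_{kl}(z)$ at $(k,l)$. For real $z$, its block at $\zeta$ is multiplication by $\sigma d_\zeta\zeta z/(\zeta-z)$.

Next form a weighted directed graph on the indices and two further vertices, the *entrance* and the *exit*. Draw arcs of weight 1 along the paths
$$\text{entrance}\to(k,1)\to\dots\to(k,n_k)\qquad(k\text{ even}),$$
$$(k,n_k)\to\dots\to(k,1)\to\text{exit}\qquad(k\text{ odd}).$$
Identify $g_{kl}$, $l\ge1$, with the vertex $(k,l)$. Identify $1\in\mathcal E$ with the entrance and $1\in\mathcal O$ with the exit. For each term $a_{g\hat g}g\hat g$ of $f$, draw an arc of weight $a_{g\hat g}$ from $g$ to $\hat g$. For each block $\zeta$ put
$$\eta_\zeta=1-\frac{\tan|\arg\zeta|}{\sigma},\qquad \gamma_\zeta=\frac{2a_\zeta}{\sigma\eta_\zeta d_\zeta\zeta}.$$
Draw an arc of weight $\eta_\zeta$ from $g_\zeta$ to the first index of the block. Draw arcs of weights $\operatorname{Re}\gamma_\zeta$ and $-\operatorname{Im}\gamma_\zeta$ from its first and second index, respectively, to $\hat g_\zeta$.

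Call the arcs of weights $a_{g\hat g}$, $\operatorname{Re}\gamma_\zeta$ and $-\operatorname{Im}\gamma_\zeta$ *light*. By Lemma 3.1(ii), $\sigma\eta_\zeta\ge|\zeta|^{-p}/p$. Also $d_\zeta|\zeta|\ge1/\sqrt2$. Hence
$$|\operatorname{Re}\gamma_\zeta|+|\operatorname{Im}\gamma_\zeta|\le4p|a_\zeta||\zeta|^p,$$
and the moduli of the weights of all light arcs add up to at most $2p\varepsilon=\frac12$.

Let $(P_0)_{ij}$ be the weight of the arc from index $j$ to index $i$. Let $b_i$ be the weight from the entrance to $i$, and $\hat b_j$ the weight from $j$ to the exit. Put
$$P=P_0+b\hat b^T,\qquad M=M_0+\sigma\Delta P .$$
When each block is regarded as one vertex, the graph has no cycle. So $UP_0$ is nilpotent, and
$$\det(I-zM)=Q\det(I-UP)=Q\Big(1-\sum_{j\ge0}\hat b^T(UP_0)^jUb\Big).$$
The last sum runs over the paths from the entrance to the exit. Every such path uses exactly one arc $a_{g\hat g}$ or exactly one block. In the first case it contributes $a_{g\hat g}g\hat g$. For real $z$, the paths through the block $\zeta$ contribute
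$$2g_\zeta\hat g_\zeta\operatorname{Re}\frac{a_\zeta z}{\zeta-z}.$$
The sum is therefore $f$. This proves (3.5), and Lemma 3.2 gives $\rho(M)<2/r_N$.

We now check diagonal dominance. Put $v_i=1$ on the even chains and on the blocks. For odd $k$, let $v_{(k,l)}$ be $1/(2N)$ plus the sum of the moduli of the weights of the light arcs ending at some $(k,l')$ with $l'\ge l$. Then $|\hat b|^Tv\le1$, and so $|P|v\le|P_0|v+|b|$. Inspection of the incoming arcs now gives
$$(|P|v)_i\le v_i\ \text{ on the chains},\qquad (|P|v)_i\le\eta_\zeta\ \text{ on the block }\zeta .$$
Let $\Delta_0$ be $\Delta$ with the entries of the $N$th chain replaced by zeros. The only nonzero entries of $M_0-\Delta_0$ are the off-diagonal entries of the blocks, which have modulus $\sigma d_\zeta(1-\eta_\zeta)$. Hence
$$|M-\Delta_0|\,v\le\sigma\Delta v. \tag{3.6}$$
Put
$$\kappa=\delta r_N/2,\qquad \Omega=I+\kappa\Delta_0,\qquad T=-\kappa\,\Omega^{-1}(M-\Delta_0).$$
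Then $T_\Omega=-\kappa M$. We have $\kappa d_i<\omega_i$ for all $i$; on the $N$th chain this is the inequality $\delta<\sigma$. Using (3.6) and $x_{01}<2$, we obtain
$$|T|v<\sigma v,\qquad \rho(T_\Omega)<\delta,\qquad \max_i\omega_i\ge\delta r_N/4. \tag{3.7}$$

The diagonal part $D_T$ of $T$ is real. If $b_i\hat b_i\ne0$, one of the two arcs is light and the other has weight of modulus at most 1. Thus $|t_{ii}|\le|b_i\hat b_i|\le\frac12$. Replace $\Omega$ by $\Omega(I-D_T)$ and $T$ by $(I-D_T)^{-1}(T-D_T)$. This leaves $T_\Omega$ unchanged, makes the diagonal of $T$ zero, and at worst halves $\max\omega_i$. It preserves $|T|v<\sigma v$, because $\sigma-|t_{ii}|\le\sigma(1-t_{ii})$. A similarity with $\operatorname{diag}(v_i)$ then gives $\|T\|<\sigma$.

The order of $T$ is $\deg Q+n_N\le C_2\theta^{2Np}$, where $C_2$ depends only on $\sigma$. Given a large $n$, take the largest $N$ with $C_2\theta^{2Np}\le n$. Then $r_N\ge\theta^{-3}(n/C_2)^{1/p}$. Complete $T$ by a zero block and $\Omega$ by an identity block. Since $1/p=(2/\pi)\arctan\sigma$, this proves the theorem for large $n$. For the finitely many remaining $n$, take $T=0$ and $\Omega=I$, and decrease $c$. ∎

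THEOREM 3.2. *Let $0<\sigma<1$ and $0<\alpha<(2/\pi)\arcsin\sigma$. There is $c=c(\sigma,\alpha)>0$ such that for every $n$ there are a complex $n\times n$ matrix $T$, with unrestricted diagonal, and positive parameters $\omega_i$ satisfying*
$$\rho(|T|)<\sigma,\qquad \rho(T_\Omega)<1,\qquad \max_i\omega_i\ge cn^\alpha .$$

*Proof.* Take $\varphi=\pi\alpha/2$, $\varepsilon=(\sigma-\sin\varphi)/2$ and $\delta=\sigma/2$. Repeat the preceding construction, but give each $\zeta\in Z$ its own $1\times1$ block $1/\zeta$, and put
$$d_\zeta=\frac1{\operatorname{Re}\zeta},\qquad \eta_\zeta=1-\frac{\sin|\arg\zeta|}{\sigma},\qquad \gamma_\zeta=\frac{a_\zeta}{\sigma\eta_\zeta d_\zeta\zeta}.$$
The block has one incoming arc, of weight $\eta_\zeta$, and one outgoing light arc, of weight $\gamma_\zeta$. Then (3.5) holds as before.

Since $|\gamma_\zeta|\le|a_\zeta|/(\sigma-\sin\varphi)$, the light arcs again have total modulus at most $\frac12$. Since $|1/\zeta-d_\zeta|=\sigma d_\zeta(1-\eta_\zeta)$, we again have (3.6), and hence (3.7). Omit the removal of the diagonal, and choose $N$ as before. ∎

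## 4. THE PARAMETERS OF THE GJ METHOD

Let $A=D-B=D_A-B_A$, where $D=\operatorname{diag}(d_1,\dots,d_n)$ and $D_A=\operatorname{diag}A$ are nonsingular. The GJ matrix $D^{-1}B$ equals $T_\Omega$ with $T=D_A^{-1}B_A$ and $\omega_i=a_{ii}/d_i$ [1, Basic Theorem A]. The matrix $A$ is a nonsingular H-matrix exactly when $\rho(|T|)<1$.

THEOREM 4.1. *Let $0<\sigma\le1$ and $\alpha=(2/\pi)\arctan\sigma$. There are $c,C>0$, depending only on $\sigma$, such that the following hold whenever $1\le k\le n$.*

(i) *Let $A$ be a nonsingular complex H-matrix of order $n$ with $\rho(|D_A^{-1}B_A|)\le\sigma$. If the ratios $a_{ii}/d_i$ are real and the GJ method converges, then all these ratios are positive, and the $k$th largest is at most $C(n/k)^\alpha$.*

(ii) *For every $\delta\in(0,\sigma)$ there are a real, strictly diagonally dominant matrix $A$ of order $n$ with $\|D_A^{-1}B_A\|<\sigma$, and a real $D$, such that $\rho(D^{-1}B)<\delta$ and at least $k$ of the ratios $a_{ii}/d_i$ are at least $c\,\delta\,(n/k)^\alpha$.*

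*In particular, (1.1) holds.*

*Proof.* For (i), apply Lemma 2.2 and then Theorem 2.3, in which $|\lambda_j|<2$ and $1/p=\alpha$.

For (ii), take the direct sum of $k$ copies of the pair $T,\Omega$ given by Theorem 3.1 for the order $\lfloor n/k\rfloor\ge n/(2k)$. Complete $T$ by a zero block and $\Omega$ by an identity block. Put $A=I-T$ and $D=\Omega^{-1}$. ∎

COROLLARY 4.1.1. *Over all nonsingular H-matrices of order $n$, the supremum of the real parameters of convergent GJ methods lies between two positive absolute multiples of $\sqrt n$.*

The result can also be stated without reference to iteration.

COROLLARY 4.1.2. *If $A$ is a nonsingular H-matrix of order $n$ with positive diagonal and $\rho(|D_A^{-1}B_A|)\le\sigma$, where $0<\sigma\le1$, then*
$$\max_ia_{ii}\le C(\sigma)\,n^{(2/\pi)\arctan\sigma}\,\rho(A).$$
*This is best possible apart from the value of $C(\sigma)$.*

*Proof.* Apply Theorem 2.3 with $\Omega=D_A$ and $k=1$. For sharpness take $A=\Omega(I-T)$ from Theorem 3.1 with $\delta=\sigma/2$, so that $\rho(A)<2$. ∎

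The general theory in [1, Section 2] allows $T$ to have any complex diagonal. In that setting the exponent is larger.

THEOREM 4.2. *Let $0<\sigma<1$. Let $K_n^*(\sigma)$ be the supremum of $\max_i|\omega_i|$ over all complex $T$ of order $n$ with $\rho(|T|)\le\sigma$ and all real diagonal $\Omega$ with $\rho(T_\Omega)<1$. Then*
$$\lim_{n\to\infty}\frac{\log K_n^*(\sigma)}{\log n}=\frac2\pi\arcsin\sigma .$$

*Proof.* Let $0<q<\pi/(2\arcsin\sigma)$. On the circle $|t|=\sigma$,
$$\operatorname{Re}(1-t)^q\ge(1-\sigma)^q\cos(q\arcsin\sigma)>0 .$$
Lemma 2.2 and Corollary 2.1.1 therefore give $\sum_i\omega_i^q\le C(\sigma,q)\,n$ for every convergent $T_\Omega$. Letting $q$ increase gives the upper estimate. The lower estimate is Theorem 3.2. ∎

REMARK. Theorem 4.2 determines only the exponent, whereas Theorem 4.1 determines the order of growth up to constants. The constants have not been optimized. All the statements concern spectral radii; the matrices of Section 3 are nonnormal, and we make no claim about their transient behavior.

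## APPENDIX

*Proof of the Basic Lemma.* Delete the entries of $T$ outside the irreducible diagonal blocks of its Frobenius normal form. This changes neither the diagonal nor the eigenvalues of $\Omega(I-T)$. So we may assume that $T$ is irreducible.

Let $x$ and $y$ be right and left Perron vectors of $|T|$. Put $S=\operatorname{diag}(\sqrt{x_i/y_i})$ and $\tilde T=S^{-1}TS$. The positive vector $(\sqrt{x_iy_i})$ is an eigenvector of both $|\tilde T|$ and $|\tilde T|^T$ for the eigenvalue $\rho(|T|)$. Hence $\|\tilde T\|_2\le\|\,|\tilde T|\,\|_2=\rho(|T|)$. ∎

*Proof of Lemma 3.1.* We use a multiplicative form of the classical Cauchy-integral construction of entire functions bounded outside a given region; compare [11, Part III].

Fix $\varphi_2$ with $\varphi_1<\varphi_2<\min(2\varphi,\pi/2)$, and put $\beta=\tan\varphi_2$. On
$$\Sigma=\{z:\operatorname{Re}z\ge\tfrac12,\ |\arg z|\le\varphi_2\}$$
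define
$$E(z)=\exp\big(m^3(z^p-1)-\beta mz\big)\cos mz .$$
We have $|\cos mz|\le e^{m|\operatorname{Im}z|}$ and $p\varphi_2<\pi$. Also $\cos p\psi\le\cos^p\psi$ for $|\psi|\le\varphi$, as one sees from the logarithmic derivatives. Hence, on $\Sigma$,
$$|E(z)|\le\exp\big(m^3(\operatorname{Re}(z^p)-1)\big),\qquad \operatorname{Re}(z^p)\le(\operatorname{Re}z)^p. \tag{A.1}$$
Below, $m\in2\pi\mathbb N$ is always sufficiently large.

*The zeros of $1+E$.* If $\zeta\in\Sigma$ and $E(\zeta)=-1$, then $\operatorname{Re}(\zeta^p)\ge1$ by (A.1). So $\operatorname{Re}\zeta\ge1$, and
$$\tfrac\pi2-p|\arg\zeta|\ge\cos(p\arg\zeta)\ge|\zeta|^{-p}.$$
In particular $\zeta\in V$.

The zeros of $\cos mz$ are the points $\xi=1+(j+\frac12)\pi/m$, $j\in\mathbb Z$. Let $D_\xi$ be the closed disk with center $\xi$ and radius $1/m$. The disks with $\xi<1$ lie in $\operatorname{Re}z<1$, so they contain none of the zeros just considered.

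If $\xi>1$ and $z\in D_\xi$, then $x=\operatorname{Re}z\ge1+1/(2m)$, and
$$\operatorname{Re}(z^p)-1\ge x\cos(p/m)-1\ge x/(3m).$$
Thus the exponential factor of $E$ has modulus greater than 2 on $D_\xi$. On $\partial D_\xi$ we have $|\cos mz|\ge2-\sinh1>\frac12$. By Rouché's theorem, $1+E$ has exactly one zero in $D_\xi$. It is simple, and by symmetry it is real.

At points of $\Sigma$ at distance at least $1/(2m)$ from every $\xi$, the function $\tan mz$ is uniformly bounded. At such points
$$E'/E=pm^3z^{p-1}-\beta m-m\tan mz=pm^3z^{p-1}\big(1+O(m^{-2})\big). \tag{A.2}$$
So every zero of $1+E$ outside the disks $D_\xi$ is simple and has $|E'|\ge1$.

*A lower bound for $|1+E|$.* Let $z_0\in\overline V$ lie outside all the $D_\xi$, and let $0<\tau\le1/(2m)$. We claim that
$$|1+E(z_0)|\ge\tau/2\quad\text{if $1+E$ has no zero in }|z-z_0|<\tau. \tag{A.3}$$
On the closure of this disk, a branch $\ell$ of $\log E$ satisfies $|\ell'(z_0)|\ge2$ and $|\ell'-\ell'(z_0)|\le\frac12|\ell'(z_0)|$, by (A.2). By Rouché's theorem, $\ell$ takes in the open disk every value at distance less than $\tau$ from $\ell(z_0)$. Hence $\ell(z_0)$ is at distance at least $\tau$ from the odd multiples of $\pi i$. Since $|\log(1-w)|\le2|w|$ for $|w|\le\frac12$, (A.3) follows.

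*The function $\Pi$.* For a small fixed $\eta>0$, the $2\eta$-neighborhood of $\partial V$ lies in $\Sigma$, and $\operatorname{Re}(z^p)-1\le-c|z|$ on it. Near the vertical side this follows from (A.1), and near the two rays from $\pi/2<p\varphi_1<\pi$. In this neighborhood $|E(z)|\le e^{-cm^3|z|}$. Orient $\partial V$ positively, and put
$$\chi(z)=\frac1{2\pi i}\int_{\partial V}\frac{\log(1+E(\zeta))}{\zeta-z}\,d\zeta,\qquad 
\Pi=\begin{cases}(1+E)e^{-\chi}&\text{in }V,\\ e^{-\chi}&\text{outside }\overline V.\end{cases}$$
The inner and outer branches of $\chi$ continue analytically across $\partial V$, and their difference is $\log(1+E)$. So $\Pi$ extends to an entire function. It is real on the real axis, and its zeros are those of $1+E$ in $V$.

If $z$ is within $\eta$ of $\partial V$, we can deform the contour along the circle of radius $\eta$ about $z$ without changing $\chi(z)$. Thus we may always assume $|\zeta-z|\ge\eta$ on the contour. Then $1/|\zeta-z|\le C(1+|\zeta|)/(1+|z|)$, and so
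$$|\chi(z)|\le\frac{C}{m(1+|z|)} .$$
In particular $\frac12\le|e^{-\chi}|\le2$.

This proves (ii), the first estimate in (iv), and the two bounds for $\Pi$ in (i). The count of zeros in (i) follows from Jensen's formula, since every zero satisfies $|\zeta|\le\operatorname{Re}\zeta/\cos\varphi$.

*The numbers $r_k$.* Let $k\ge1$ and $\tau_k=m^{-4}\theta^{-2kp}$. Since $2/\pi<2/3$, at least a third of the interval $[\theta^{2k-1},\theta^{2k}]$ lies outside the disks $D_\xi$. By (i), the points of this interval within $\tau_k$ of the real part of some zero form a set of measure at most $C/m$. We can therefore choose $r_k$ in the interval, outside the disks and outside this set.

Then (A.3) gives $|\Pi|\ge\tau_k/4$ on $I_k$, which is the second estimate in (iv). Finally, for every $k\ge0$ the interval $[r_k,r_{k+1}]$ contains $[\theta^{2k},\theta^{2k+1}]$. It therefore contains the real diameters of at least $cmr_k$ disks $D_\xi$ with $\xi>1$. This proves (iii). ∎
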